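# Testing: How Many Functions Are Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many members of a class of $n$ functions must have a testing game of length at most $t$. We show that once $t\ge\log_2 n$ the answer is, up to a small change of parameters, the size of an optimal disjunct design for group testing. We also find the largest possible median and average game lengths. They are asymptotic to $\sqrt{n/2}$ and $\sqrt{n/8}$.

## Introduction

Cherniavsky and Statman [1] proved that among $n$ functions there is one whose testing game has length at most $\lceil\log n\rceil$. (Logarithms are to base 2.) They conjectured a logarithmic bound for the average as well, which turned out to be false [11]. A counting question lies between the lemma and the conjecture. How many functions are forced to be easy, and how does this number depend on the size of the class?

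Let $E(n,t)$ be the least possible number of functions with games of length at most $t$ in a class of $n$ functions. Let $M(n,t)$ be the least number of points that carry a $t$-cover-free family of $n$ sets. For large $t$ and $2\le n\le2^t$ we prove
$$M\big(\lceil n/(L+1)\rceil,\;t-L\big)\;\le\;E(n,t)\;\le\;M(n,t),\qquad L=\lfloor4\log t\rfloor .$$
Thus where [1] provides one function with a game of length at most $\lceil\log n\rceil$, there are always $\Omega(\log^3n/\log\log n)$, and there may be only $O(\log^3n)$.

We then turn to games of length near $\sqrt n$, where we obtain exact constants. We show that $E(n,t)\sim t^2$ for $n/2\le t^2\le n$. We also show that the correct replacement for $\log n$ in the conjecture is $(1+o(1))\sqrt{n/8}$.

## Preliminaries

The length of a minimal game is also called witness size or teaching dimension [5]. The closest earlier work is that of Kushilevitz, Linial, Rabinovich and Saks [11]. They bounded the average by $2\sqrt n$, and used projective planes to attain about $\sqrt{n/8}$. We show that their construction is asymptotically optimal.

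They also considered the distribution of game lengths. Their method, which is our Lemma 2, gives a lower bound of order $t^2$ on $E(n,t)$ for $t$ between a multiple of $\log n$ and $\sqrt n$. We claim no novelty for that bound. Our contributions are the equivalence with cover-free families, the resulting growth with $n$, its validity down to $t=\lceil\log n\rceil$, and the exact constants.

Cover-free families were introduced in [10] and studied in [2], [3]. We use the following results.

* For $n\ge t\ge2$, $M(n,t)=O(t^2\log n)$ [3] and $M(n,t)=O\big(t^2(\log n/\log t)^2\big)$ [10].
* An $r$-cover-free family on $m\ge r$ points has at most $r+\binom mk$ members, where $k=\lceil(m-r)/\binom{r+1}2\rceil$ [4].

Huang and Liu [7] and Hu and Zhang [6] recently proved, asymptotically and exactly respectively, that an $r$-cover-free family with more members than points has at least $(r+1)^2$ points. Theorem 11(a) below is a close relative of this result, and our median bound could also be derived from their theorem and our Lemma 6. The average needs more: a bound of that kind gives only the constant $2/\sqrt{27}$.

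## Definitions

Let $S$ be a finite class of functions on a common domain, each identified with its graph. For a finite set $T$ of input-output pairs, the *cell* $S[T]$ is $\{g\in S:T\subseteq g\}$.

**Definition 1:** The *game length* $h(f)$ is the least size of a $T\subseteq f$ with $S[T]=\{f\}$. Its mean over $S$ is $\mathrm{AVG}(S)$. When $t$ is given, $f$ is *easy* if $h(f)\le t$ and *hard* otherwise.

Our constructions use two-valued functions, and our general bounds allow any range. The results therefore hold under either convention.

Families of sets are indexed, so two members may be equal as sets.

**Definition 2:** A family is *$t$-cover-free* if no member is contained in the union of $t$ or fewer others. For a member $F$ and $U\subseteq F$, let $c_F(U)$ be the least number of sets needed to cover $U$, each being another member or a singleton. Put $c(F)=c_F(F)$.

**Definition 3:** Every non-empty class has *rank* at least 0. A class $A$ has rank at least $j+1$ if, for some input $x$ and values $y\ne y'$, both $A[\{(x,y)\}]$ and $A[\{(x,y')\}]$ are non-empty and have rank at least $j$.

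This is Littlestone's dimension [12]. Rank cannot increase on passing to a subclass. Of two non-empty cells given by different values at one input, at least one has smaller rank than the class. By induction, a class of rank $\ell$ has

* a member whose game within that class has length at most $\ell$, and
* $2^\ell$ disjoint non-empty cells, each defined by at most $\ell$ pairs.

We write $z_+=\max(z,0)$. Estimates $o(\cdot)$ refer to $n\to\infty$ and are uniform over classes and families.

## Short Games and Group Testing

We first turn families into classes.

**Lemma 1.** Given a family, there are distinct two-valued functions $\varphi_F$, one for each member, and $\varphi_x$, one for each point, such that $h(\varphi_F)\ge c(F)$ in any class containing $\varphi_F$ and all the $\varphi_x$.

*Proof:* The inputs are the members and the points. Let $\varphi_F$ be 1 only at $F$. Let $\varphi_x$ be 1 exactly at $x$ and at the members containing $x$. For $x\in F$, these two functions differ only at $x$ and at the other members containing $x$. Hence the inputs of a test for $\varphi_F$ give a cover of $F$. ∎

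**Example 1:** Let $p$ be prime and $k\le p$. Restrict the $p^2$ lines $y=ax+b$ over $\mathbb F_p$ to $k$ values of $x$. This gives $p^2$ sets on $kp$ points. Each has $k$ points and any two share at most one, so $h(\varphi_F)\ge k$. This is a variant of the construction in [11].

**Lemma 2.** Let $|S|=n$ and $r\ge1$.

(a) Any $r$ functions of $S$ lie in $r$ disjoint cells, one in each, with every cell defined by fewer than $r$ pairs.

(b) With fewer than $r$ exceptions, each $f\in S$ lies in a cell of size at most $n/r$ defined by fewer than $r$ pairs. In particular, such an $f$ has $h(f)\le r+n/r$.

*Proof:* For each two of the $r$ functions choose an input at which they differ. Test each function at the inputs chosen for it. This gives (a). One of these cells has size at most $n/r$, so there cannot be $r$ exceptions to (b). The other members of a cell can be excluded with one pair each. ∎

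The next lemma shows that a shortage of easy functions forces small rank.

**Lemma 3.** If $|S|\le2^t$, $S$ has rank $\ell$, and $S$ has $m$ easy functions, then $\ell\le t$ and $2^\ell\le2m$.

*Proof:* Take $2^\ell$ disjoint non-empty cells, each defined by at most $\ell$ pairs. Their existence gives $\ell\le t$. A cell among them with no easy function has rank at least $t-\ell+1$, and so has at least $2^{t-\ell+1}$ members. Therefore $(2^\ell-m)2^{t-\ell+1}\le2^t$, which gives $2^\ell\le 2m$. ∎

**Theorem 4.** Let $t$ be sufficiently large, $2\le n\le2^t$, and $L=\lfloor4\log t\rfloor$. Then
$$M\big(\lceil n/(L+1)\rceil,\;t-L\big)\le E(n,t)\le M(n,t).$$

*Proof:* Take a $t$-cover-free family of $n$ sets on $M=M(n,t)\le n$ points. At most $M$ members contain a point belonging to no other member. Each remaining member has $c(F)>t$, since a singleton in its cover can be replaced by another member. Apply Lemma 1 and keep all the $\varphi_x$ together with $n-M$ of these $\varphi_F$. This proves the upper bound.

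Now let $S$ have $n$ members, rank $\ell$, and $m=E(n,t)$ easy functions. The upper bound gives $m=O(t^3)$. Hence $2m\le t^4$ and, by Lemma 3, $\ell\le L$.

For $f\in S$ consider the sets $T\subseteq f$ satisfying
$$|T|+\operatorname{rank}S[T]\le\ell. \tag{1}$$
The empty set is one of them. Choose $T(f)$ among them so that the rank of its cell is least, and call this rank $\rho(f)$.

We claim that every $g\ne f$ in $S[T(f)]$ has $\rho(g)<\rho(f)$. Choose $x$ with $f(x)\neq g(x)$. Adding one of the pairs $(x,f(x))$ and $(x,g(x))$ to $T(f)$ lowers the rank, and therefore preserves (1). By minimality it is not the pair of $f$. So it is the pair of $g$, and the claim follows.

Choose a set $H$ of at least $n/(\ell+1)$ functions with the same value of $\rho$. For $f\in H$ let $F_f$ be the set of easy functions in $S[T(f)]$. We show that these sets form a $(t-\ell)$-cover-free family.

Let $g_1,\dots,g_s\in H-\{f\}$ with $s\le t-\ell$. By the claim $f\notin S[T(g_i)]$, so $f$ disagrees with $T(g_i)$ at some input $x_i$. Add the pairs $(x_i,f(x_i))$ to $T(f)$. The resulting cell contains $f$ and has rank at most $\rho(f)$. It therefore contains a function $e$ with
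$$h(e)\le|T(f)|+s+\rho(f)\le t.$$
This $e$ belongs to $F_f$ and to no $F_{g_i}$, as required.

The points of this family are the $m$ easy functions. Since $M$ is non-decreasing in both arguments, the lower bound follows. ∎

**Corollary 5.** For large $t$ and $t^2\le n\le2^t$,
$$\Omega\!\left(t^2\,\frac{\log n}{\log t}\right)\le E(n,t)\le O\!\left(t^2\min\Big\{\log n,\ \frac{\log^2n}{\log^2t}\Big\}\right).$$

*Proof:* The upper bound follows from the quoted bounds on $M$. For the lower bound keep $S$, $m$ and $\ell$ from the preceding proof.

We first show that $m\ge t^2/8$. This is clear if $m\ge n/2$. Otherwise apply Lemma 2(a) to $\lceil t/4\rceil$ hard functions. If one of their cells contains $j$ easy functions, then $j$ more pairs leave a non-empty cell with none. That cell has a member with game length at most $t/4+j+\ell$, so $j>3t/4-\ell\ge t/2$. Summing over the cells gives $m\ge t^2/8$. This settles the case $n\le t^{16}$.

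For $n>t^{16}$ put $r=t-L$. Theorem 4 and the bound of [4] give
$$\sqrt n\le \frac n{L+1}-r\le m^{2m/r^2+1}\le t^{4(2m/r^2+1)}.$$
Hence $2m/r^2\ge\log n/(16\log t)$. ∎

**Example 2:** The hypothesis $n\le2^t$ cannot be relaxed by a factor of two. Suppose $d=\lfloor\log n\rfloor\ge t+1$. Take the $2^d$ binary vectors of length $d+1$ and even weight, together with any $n-2^d$ of odd weight. Any $t$ coordinate values are shared by at least two even vectors. Thus $E(n,t)=0$.

## Long Games and Covering

At the scale $\sqrt n$ we cannot afford to lose the factor $L+1$. A second reduction avoids it.

**Lemma 6.** Let $|S|=n$, $r=\lceil n^{1/3}\rceil$, and $X=\{f:h(f)\le3r\}$. With fewer than $r$ exceptions, the functions $f\notin X$ index a family of sets $F_f\subseteq X$ such that $h(f)\le c(F_f)+2r$.

*Proof:* Discard the exceptions in Lemma 2(b). Each remaining $f\notin X$ lies in a cell $A$ of size at most $r^2$, defined by fewer than $r$ pairs. By Lemma 2(b) applied to $A$, fewer than $r$ members of $A$ have games within $A$ longer than $2r$. So fewer than $r$ members of $A$ lie outside $X$. Exclude those other than $f$. This gives $T(f)\subseteq f$ of size at most $2r$ with $F_f=S[T(f)]-\{f\}\subseteq X$.

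For another such function $g$ we have $f\notin S[T(g)]$. Hence one pair of $f$ excludes all of $F_g$. One pair also excludes any single function. A cover of $F_f$ therefore completes $T(f)$ to a test for $f$. ∎

It remains to bound the numbers $c(F)$. We will replace each set by a vector and study the inner products of these vectors. We begin by trimming the sets.

**Lemma 7.** For every $\varepsilon>0$ there is a $K$ such that the following holds for every $\delta>0$ and all large $n$. In a family with at most $n$ members and at most $n$ points there are subsets $F'\subseteq F$ such that:

(a) $\sum_Fc_F(F-F')\le\varepsilon n^{3/2}$ and $\sum_F|F'|\le2\sqrt K\,n^{3/2}$;

(b) $|F'\cap G'|\le K$ for $F\ne G$;

(c) each $F'$ is partitioned into *blocks* of at most $K$ points, each contained in another member;

(d) two points in different blocks of $F'$ lie together in at most $\delta\sqrt n$ of the sets $G'$.

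*Proof:* Cover each $F$ greedily by other members. For $j\ge1$ let $U_j(F)$ be the uncovered part at the first moment when no other member contains more than $j$ uncovered points. For fixed $j$, any two of the sets $U_j(F)$ share at most $j$ points. Let $I_j$ be their total size and $d_x$ the number containing $x$. Then
$$I_j^2/n\le\sum_xd_x^2\le I_j+jn^2, \tag{2}$$
so $I_j\le2\sqrt j\,n^{3/2}$.

Each greedy step between $U_j$ and $U_{j-1}$ covers $j$ points. The total cost of reaching the sets $U_K(F)$ is therefore
$$\sum_{j>K}\frac{I_j-I_{j-1}}j\le\sum_{j>K}\frac{I_j}{j(j+1)}\le\frac{4n^{3/2}}{\sqrt K}.$$
Choose $K$ to make this at most $\varepsilon n^{3/2}/3$.

Now take $j=K$ and $\Lambda=3(K+1)/\varepsilon$. Delete every point with $d_x>\Lambda\sqrt n$. By (2) this removes at most $\varepsilon n^{3/2}/3$ incidences, which we cover by singletons. Call the remaining sets $V(F)$.

Form a graph by joining $x$ and $y$ when the number $d_{xy}$ of sets $V(F)$ containing both exceeds $\delta\sqrt n$. For each remaining point $x$,
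$$\sum_{y\ne x}d_{xy}(d_{xy}-1)\le Kd_x^2 .$$
So for large $n$ the graph has maximum degree at most $2K\Lambda^2/\delta^2$. It therefore has only $O(n)$ connected sets of at most $K+1$ points.

Whenever such a connected set lies in exactly one $V(F)$, delete its points from that $V(F)$. Make these deletions simultaneously. They cost $O(n)$ singletons. Let $F'$ be what remains, and let its blocks be the components of the graph induced on $F'$.

A connected set of $K+1$ points lies in at most one $V(F)$, so none survives. Thus blocks have at most $K$ points. Since a block was not deleted, it lies in a second set $V(G)$. This proves (c). The other assertions follow from the construction. ∎

We will use a theorem of Pippenger and Spencer [13], in the form due to Kahn [8]; see [9, Section 2.1] for the version allowing multiple edges.

*For all $K$ and $\eta>0$ there is a $\delta_0>0$ with the following property. If a hypergraph has edges of size at most $K$, degrees at most $D$, and at most $\delta_0D$ edges through any two vertices, then its edges can be partitioned into at most $(1+\eta)D$ matchings.*

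**Lemma 8.** Let $K,\eta,\delta_0$ be as above. Give non-negative weights $W_e$ to edges of size at most $K$ on a finite set $Y$. Suppose the weight through any two vertices is at most $\delta_0$, and let $D_v$ be the weight through $v$. Then $Y$ can be covered by edges and singletons numbering at most
$$\sum_eW_e+\sum_v(1-D_v)_++2\eta|Y|.$$

*Proof:* If $D_v>1$, move weight from edges $e\ni v$ to $e-\{v\}$ until $D_v=1$. Discard empty edges. For a large integer $D$ take $\lfloor DW_e\rfloor$ copies of each edge. Partition them into $\lfloor(1+\eta)D\rfloor$ matchings, some possibly empty, and choose one at random. Its expected size is at most $\sum W_e$. It covers $v$ with probability at least $D_v-2\eta$. Use singletons for the uncovered vertices. ∎

Lemma 8 does not apply directly to a trimmed set, because two points of one block may lie together in many members. We handle this by a linear program whose variables describe how each block is broken up. We write $y(G)=\sum_{x\in G}y_x$.

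**Lemma 9.** For all $K$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds for every $q>0$. Let a finite set $V$ be partitioned into blocks of size at most $K$. Let $\mathcal G$ be a family of subsets of $V$, each of size at most $K$, with at most $\delta q$ members through any two points of different blocks. Let $c$ be the least number of members and blocks covering $V$. Then some $y:V\to[0,1]$ satisfies
$$c\le\sum_x\frac{3\sqrt{y_x}+y_x}4+\varepsilon|V|,\qquad\sum_{G\in\mathcal G}(y(G)-1)_+\le\varepsilon q|V|.$$

*Proof:* A *piece* is a non-empty subset of a block. The pieces *of* $G$ are its non-empty intersections with blocks. A *plan* for a block $Q$ is a set of pieces with union $Q$.

Take non-negative variables $\nu_G$, $\xi_Q$ and $\pi_P$, indexed by members, blocks and plans. Minimize $\sum\nu_G+\sum\xi_Q$ subject to
$$\nu_G\le\frac1{\varepsilon q},\qquad\xi_Q+\sum_{P\text{ a plan for }Q}\pi_P=1,$$
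and, for every piece $R$,
$$p_R:=\sum_{P\ni R}\pi_P\;\le\;d_R:=\sum_{G:\ R\text{ is a piece of }G}\nu_G .$$
Fix an optimal solution, and let $z\ge0$ be its value.

*Rounding.* We show that $c\le z+\varepsilon|V|$. Fix a small $\eta>0$. Independently for each block $Q$, put $Q$ in the cover with probability $\xi_Q$, or draw its plan $P$ with probability $\pi_P$. It remains to cover the drawn pieces.

A piece $R$ is drawn with probability $p_R$. Call it *rare* if $p_R<\eta$. Cover each drawn rare piece by its block, at a total expected cost of at most $2^K\eta|V|$.

For each $G$, distribute the weight $\nu_G$ over the subsets $e$ of its set of non-rare pieces, as though each piece $R$ were retained independently with probability $p_R/d_R$. Regard these subsets, labelled by $G$, as edges with weights $w_e$. The total weight is $\sum\nu_G$, and the weight through a non-rare piece $R$ is $p_R$. Put
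$$W_e=w_e\prod_{R\in e}\frac{\mathbf 1[R\text{ is drawn}]}{p_R},\qquad D_R=\sum_{e\ni R}W_e .$$
The pieces of an edge lie in distinct blocks. Hence $W_e$ has mean $w_e$, and $D_R$ has conditional mean 1 given that $R$ is drawn.

Put $\sigma=K\delta/\varepsilon$. The edges containing $R$ and some piece of a specified other block have total $w$-weight at most $\sigma$. So the $W$-weight through two pieces is at most $\sigma\eta^{-K}$, which is at most $\delta_0$ for small $\delta$.

Given that $R$ is drawn, two terms of $D_R$ are independent unless their edges use a common block besides that of $R$. The conditional variance of $D_R$ is therefore at most
$$\eta^{-2K}\sum_{e\ni R}w_e\,K\sigma\le K\sigma\eta^{-2K}.$$

Apply Lemma 8 to the drawn non-rare pieces, of which there are at most $2^K|V|$. Replace each chosen edge by its $G$, and each singleton by its block. Taking expectations gives
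$$c\le z+2^K|V|\big(3\eta+\sqrt{K\sigma}\,\eta^{-K}\big).$$
Choosing first $\eta$ and then $\delta$ small gives $c\le z+\varepsilon|V|$.

*Duality.* Linear programming duality provides numbers $\beta_Q\le1$, $v_R\ge0$ and $s_G\ge0$ such that
$$\beta_Q\le\sum_{R\in P}v_R\quad\text{for each plan $P$ for }Q,\qquad\sum_{R\text{ a piece of }G}v_R\le1+s_G,$$
and $z=\sum\beta_Q-\sum s_G/(\varepsilon q)$. Since $z\ge0$, we have $\sum s_G\le\varepsilon q|V|$.

It now suffices to find, on each block $Q$, a function $y$ with values in $[0,1]$ such that $y(R)\le v_R$ for every piece and $\sum_{x\in Q}(3\sqrt{y_x}+y_x)/4\ge\beta_Q$.

*Choosing $y$.* Start at $y=0$ on $Q$ and raise all unfrozen coordinates at the same rate. When a piece $R$ containing an unfrozen point reaches $y(R)=v_R$, freeze its points. Handle ties one piece at a time. All inequalities $y(R)\le v_R$ are preserved, and the pieces used form a plan.

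Number the points in reverse order of freezing, so that $y_1\ge y_2\ge\cdots$. The pieces used have distinct least indices. One with least index $j$ has $v_R\le\sum_{i\ge j}y_i$. Put $a=\sum\sqrt{y_j}$ and $b=\sum y_j$. Since $a^2\ge\sum(2j-1)y_j$, we get
$$\beta_Q\le\sum_jj\,y_j\le\frac{a^2+b}2 .$$

Scale $y$ down until $(a^2+b)/2$ equals $\beta=(\beta_Q)_+\le1$. As $b\le a^2$, we then have $b\le\beta\le1$ and $a=s\sqrt\beta$ for some $s\in[1,\sqrt2]$. Finally,
$$3a+b\ge\beta(3s+2-s^2)=\beta\big(4+(s-1)(2-s)\big)\ge4\beta .\qquad∎$$

**Lemma 10.** For a family with at most $n$ members on $m\le n$ points there are vectors $u_F\in[0,1]^m$ with the following property. If $a_F=\|u_F\|_1$, $b_F=\|u_F\|_2^2$ and $B_{FG}=\langle u_F,u_G\rangle$, then
$$\sum_F\Big(c(F)-\frac{3a_F+b_F}4\Big)_+=o(n^{3/2}),\qquad\sum_{F\ne G}\big(B_{FG}^2-B_{FG}\big)_+=o(n^2). \tag{3}$$

*Proof:* Fix $\varepsilon>0$ and take $K$ from Lemma 7. Take $\delta$ from Lemma 9 for the error $\varepsilon_1=\varepsilon/(2K^{3/2})$, and trim the family by Lemma 7.

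For each $F$ apply Lemma 9 with $q=\sqrt n$, $V=F'$ and the sets $G'\cap F'$ for $G\ne F$. Extend the resulting $y_F$ by zero, and put $u_F=\sqrt{y_F}$. By Lemma 7(a) and (c), the first sum in (3) is at most $2\varepsilon n^{3/2}$.

For $F\ne G$ we have $B_{FG}\le K$ and $B_{FG}\le\big(y_F(G')+y_G(F')\big)/2$. Hence the second sum is at most
$$K\sum_{F\ne G}(B_{FG}-1)_+\le K\varepsilon_1\sqrt n\sum_F|F'|\le\varepsilon n^2 .$$
These bounds hold for every $\varepsilon$ once $n$ is large. ∎

The last step combines two standard estimates for inner products, those behind the Johnson and Welch bounds.

**Theorem 11.** For a family of $N$ sets on $m$ points with $N+m\le n$:

(a) $\sum_F(c(F)-\sqrt m)_+=o(n^{3/2})$;

(b) $\sum_Fc(F)\le(n/2)^{3/2}+o(n^{3/2})$.

*Proof:* We may assume $N,m\ge1$. Take the vectors of Lemma 10. Since $(B_{FG}-1)_+\le(B_{FG}^2-B_{FG})_+$ and $b_F\le a_F$, every subfamily $\mathcal A$ satisfies
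$$\frac1m\Big(\sum_{\mathcal A}a_F\Big)^2\le\Big\|\sum_{\mathcal A}u_F\Big\|_2^2\le\sum_{\mathcal A}a_F+|\mathcal A|^2+o(n^2). \tag{4}$$
Therefore $\sum_{\mathcal A}a_F\le\sqrt m\,|\mathcal A|+o(n^{3/2})$. Taking $\mathcal A=\{F:a_F>\sqrt m\}$ gives $\sum(a_F-\sqrt m)_+=o(n^{3/2})$.

Scale each vector of this subfamily down to $a_F=\sqrt m$. This lowers $(3a_F+b_F)/4$ by at most twice the decrease in $a_F$, so (3) is preserved. We now have $b_F\le a_F\le\sqrt m$ for every $F$, and (a) follows.

For (b), we may suppose that unused points were added at the outset to make $N+m=n$. Let $a$ and $b$ be the means of $a_F/\sqrt m$ and $b_F/\sqrt m$. Then $b\le a\le1$, and
$$\sum_Fc(F)\le N\sqrt m\,\frac{3a+b}4+o(n^{3/2}). \tag{5}$$

If $m\ge n/2$ or $m\le n/10$, then $N\sqrt m\le(n/2)^{3/2}$ and we are done. We always have $N\sqrt m\le2n^{3/2}/\sqrt{27}$, and $\frac{11}{12}\cdot\frac2{\sqrt{27}}<\frac1{\sqrt8}$. So we are also done if $b\le2/3$. Assume from now on that $n/10<m<n/2$ and $b>2/3$.

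The matrix $B=(B_{FG})$ is positive semidefinite, with rank at most $m$ and trace $N\sqrt m\,b$. Let $\mu$ be its mean entry. By (4), $a^2\le\mu\le1+o(1)$. By (3) and $b_F\le\sqrt m$,
$$\operatorname{tr}B^2\le Nmb+N^2\mu+o(n^2).$$
In particular the largest eigenvalue $\lambda$ is $O(n)$. Also $\lambda\ge N\mu$. Applying Cauchy–Schwarz to the other non-zero eigenvalues gives
$$\operatorname{tr}B^2\ge\lambda^2+\frac{(\operatorname{tr}B-\lambda)^2}m\ge N^2\mu^2+N^2b^2-O(n^{3/2}).$$

Comparing the two bounds,
$$b\Big(b-\frac mN\Big)\le\mu-\mu^2+o(1)\le1-\mu+o(1)\le2(1-a)+o(1).$$
Since $b>2/3$, this gives $3a+b\le3+m/N+o(1)$. The right side of (5) is then at most $\sqrt m\,(3n-2m)/4+o(n^{3/2})$. Its main term is greatest at $m=n/2$, where it equals $(n/2)^{3/2}$. ∎

## The Median and the Average

We can now return to testing games.

**Theorem 12.** Uniformly in $t$,
$$E(n,t)\ge\min(t^2,n)-o(n),$$
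and $E(n,t)=\min(t^2,n)+o(n)$ when $t^2\ge n/2$.

*Proof:* Fix $0<\varepsilon<1$. We show that $E(n,t)\ge\min(t^2,n)-2\varepsilon n$ for large $n$. We may assume $t>\varepsilon\sqrt n$. Apply Lemma 6 and put $m=|X|$. For large $n$ every function in $X$ is easy, so we are done if $\sqrt m\ge t-\varepsilon\sqrt n$.

Otherwise every hard $f$, apart from fewer than $r$ exceptions, satisfies $c(F_f)-\sqrt m>\varepsilon\sqrt n-2r$. By Theorem 11(a) there are only $o(n)$ hard functions. This proves the lower bound.

For the upper bound we may assume $n/2\le t^2\le n$. Use Example 1 with $k=t+1$ and the least prime $p\ge k$. Then $kp=t^2+o(n)$. If $kp\ge n$ there is nothing to prove. Otherwise keep all the $\varphi_x$ and $n-kp\le p^2$ of the $\varphi_F$. At most $kp$ of these $n$ functions are easy. ∎

**Theorem 13.** Over all classes of $n$ functions, the largest median game length is $(1+o(1))\sqrt{n/2}$, and
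$$\max_{|S|=n}\mathrm{AVG}(S)=(1+o(1))\sqrt{n/8}.$$

*Proof:* The upper bound on the median follows from Theorem 12. Every game has length less than $n$, so Lemma 6 and Theorem 11(b) give
$$\sum_{f\in S}h(f)\le\sum c(F_f)+O(n^{4/3})\le(n/2)^{3/2}+o(n^{3/2}).$$
Dividing by $n$ bounds the average.

For the lower bounds let $p$ be the least prime with $p^2\ge n/2+1$, and let $k=\lfloor(n-1)/(2p)\rfloor$. Add unused points to Example 1 until it has $\lceil n/2\rceil-1$ points. Keep all the $\varphi_x$ and $\lfloor n/2\rfloor+1$ of the $\varphi_F$. More than half of these $n$ functions have game length at least $k=(1-o(1))\sqrt{n/2}$. ∎

## Conclusions

A class with few easy functions contains a large cover-free family, and every cover-free family yields such a class. Corollary 5 determines $E(n,t)$ within a factor $O(\log t)$. We have not removed that factor. By Theorem 4, doing so amounts to closing the corresponding gap for cover-free families.

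For long games the median and the average are determined asymptotically, although our proof gives no explicit rate for the error terms. The window $2^t<n<2^{t+1}$, in which $E(n,t)$ falls to zero, remains to be described.
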